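\documentclass{lmcs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\zug}[1]{\langle #1 \rangle}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hid}{\mathcal{H}}
\newcommand{\Vis}{\mathcal{V}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\src}{\mathsf{src}}
\newcommand{\tgt}{\mathsf{tgt}}
\newcommand{\True}{\mathtt{T}}
\newcommand{\leader}{\mathsf{leader}}
\newcommand{\spent}{\mathsf{spent}}
\newcommand{\dead}{\mathsf{dead}}

\begin{document}

\title{Synthesis with Privacy from a Finite Secret Key}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the synthesis of reactive systems whose design is public and whose privacy rests on a \emph{secret key}, which is chosen once from a finite set and serves for an infinite interaction. Given a specification, a secret, and a set of hidden signals, we ask for a finite family of transducers, one for each key, that all realize the specification and whose visible signals never determine whether the secret holds. No bound on the number of keys is given.

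We show that when only output signals are hidden, the existence of such a family is decidable. It is 3EXPTIME-complete for specifications and secrets in LTL, and EXPTIME-complete for deterministic parity automata. Once a single input signal may be hidden as well, the problem is undecidable. We prove the same results for an observer that knows only that the system is some finite-state transducer that realizes the specification, with or without a size bound announced by the designer. In addition, for arbitrary sets of hidden signals, the same two complexity bounds apply to synthesis in which privacy is certified online by a finite list of certificates. The upper bounds use the dual Ramsey theorem of Graham and Rothschild, and they concern the decision problems. For hidden outputs, a smallest family of keys can be computed, but we do not obtain an elementary bound on its size.
\end{abstract}

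\maketitle

\section{Introduction}

In \emph{synthesis}, a specification over input signals $I$ and output signals $O$ is turned automatically into a transducer that satisfies it in all environments \cite{PR89}. A correct transducer may still disclose too much to those who watch it, and several lines of work add \emph{privacy} to the requirements. In supervisory control this is done through opacity \cite{DDM10}, where the difficulty of the problem depends on what the intruder knows about the supervisor \cite{CMGY26}. Information-flow requirements can also be written in HyperLTL, for which synthesis is undecidable in general \cite{FHLST20}. Following \cite{KL22}, Kupferman, Leshkowitz, and Shamash Halevy \cite{KLS25} proposed a framework in which the specification $\varphi$ comes with a \emph{secret} $\psi$ and a set $\Hid\subseteq I\cup O$ of hidden signals. An observer of the remaining signals must be unable to evaluate $\psi$. They showed that for LTL the resulting synthesis problem is 2EXPTIME-complete.

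The strength of this guarantee depends on which explanations the observer considers possible. The basic observer of \cite{KLS25} accepts every assignment to the hidden signals. If $i$ is a visible input and $o$ is a hidden output, she thus always considers it possible that $G(o\leftrightarrow Xi)$ holds, that is, that the system predicts the environment forever. At the other extreme, \cite{KLS25} considers an observer that knows the transducer, and leaves its synthesis problem open. When the inputs are visible, nothing can be hidden from such an observer, as she can run the transducer herself.

Cryptography has a standard way out. By Kerckhoffs's principle, the design is public and only a \emph{key} is secret \cite{Ker83}, and since Shannon \cite{Sha49} the basic question is how much key a task consumes. A reactive system runs forever, so the first thing to ask is whether a finite key suffices at all. In this paper we study this question. A system with a key is a finite family $\T_1,\ldots,\T_m$ of transducers, one of which is run. All of them must realize $\varphi$, and an observer that knows the family must be unable to evaluate $\psi$. For hidden outputs and a fixed $m$, finding such a family amounts to solving a finite game. The difficulty is that $m$ is not given. The environment may drive the system so that the observer rules keys out one after the other, while the system tries to reuse the same keys forever.

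Our main result is that \emph{when only outputs are hidden, it is decidable whether a finite key suffices}. The problem is 3EXPTIME-complete for LTL and EXPTIME-complete for deterministic parity automata (Theorem~\ref{thm:key}). The restriction cannot be dropped: with one hidden input and three hidden outputs, the problem is undecidable (Theorem~\ref{thm:undec}).

The same methods settle three related problems. It is observed in \cite[Section~6.2]{KLS25} that an observer gains power from knowing merely that the system is \emph{some} transducer that realizes $\varphi$. No synthesis algorithm is given there for this observer. We show that for hidden outputs, synthesis against her has the same complexity as synthesis with a key, and that with a hidden input it is undecidable. The same holds when the designer also announces a bound, of his choice, on the size of the transducer. Finally, \cite{KLS25} lets the system \emph{certify} privacy by producing online one alternative assignment to the hidden signals. We allow a finite list of such certificates, and obtain the same complexity, this time for every set $\Hid$. For LTL, one certificate and no certificate both give 2EXPTIME-complete problems \cite{KLS25}, so the problem that lies between them is exponentially harder than both.

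We view the keys as a population of tokens that move in a common automaton. This view is taken from the two works closest to ours. Bertrand, Dewaskar, Genest, Gimbert, and Godbole \cite{BDGGG19} decide whether a controller can gather every finite population in a target state. Hazard, Idir, and Kuperberg \cite{HK23,HIK24} decide whether the nondeterminism of an automaton can be resolved online by finitely many runs, for parity index up to $[0,2]$, or by countably many runs, for safety and co-B\"uchi acceptance. Keys require parity conditions of arbitrary index, in a game in which \emph{every} token satisfies one condition, \emph{some} token satisfies a second, and some token satisfies a third. We solve such games by numbering the tokens and applying the dual Ramsey theorem \cite{GR71} to the strategies of the environment. It turns out that an environment that defeats all finite populations can do so without counting. It needs only the list of occupied states, ordered by the least token that each of them holds.

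\section{Preliminaries}

\subsection{Synthesis}

We write $[m]=\{1,\ldots,m\}$. Let $I$ and $O$ be disjoint finite sets of signals. As in \cite{KLS25}, a \emph{transducer} $\T$ has a finite set $S$ of states, an initial state, a transition function $S\times 2^I\to S$, and a labeling $S\to 2^O$. In each step it reads an input letter, moves, and outputs the label of its new state. Its \emph{computation} on an input word is the resulting word over $2^{I\cup O}$. It \emph{realizes} a specification $\varphi$ if all its computations satisfy $\varphi$. We identify isomorphic transducers. The set $\R(\varphi)$ of transducers that realize $\varphi$ is then countable, and its subset $\R_n(\varphi)$ of transducers with at most $n$ states is finite.

\subsection{Synthesis with a secret key}

Fix a set $\Hid\subseteq I\cup O$ of hidden signals, and let $\Vis=(I\cup O)\setminus\Hid$. The \emph{observation} of a computation $w$ is its restriction $w|_\Vis$. Let $\K$ be a set of transducers, those that the observer considers possible. A transducer $\T$ \emph{hides $\psi$ within $\K$} if for every computation $w$ of $\T$ there is a computation $w'$ of a member of $\K$ such that $w'|_\Vis=w|_\Vis$ and exactly one of $w$ and $w'$ satisfies $\psi$. The observer that knows the transducer corresponds to $\K=\{\T\}$.

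We say that $\zug{\varphi,\psi,\Hid}$ is \emph{realizable with keyed privacy} if there is a nonempty finite set $\K\subseteq\R(\varphi)$ all of whose members hide $\psi$ within $\K$. We refer to the members of $\K$ as \emph{keys}.

This notion of privacy is qualitative, but finiteness gives it a quantitative meaning. Suppose that one of $m$ keys is drawn uniformly, that $\Hid\subseteq O$, and that the inputs are chosen as a function of the visible past. Given the entire observation, all keys that are consistent with it are equally likely. Hence the conditional probability of $\psi$ lies between $1/m$ and $1-1/m$.

\subsection{Weaker observers and lists of certificates}

We say that $\zug{\varphi,\psi,\Hid}$ is realizable with
\begin{itemize}
\item \emph{bounded-state privacy} if, for some $n$, some $\T\in\R_n(\varphi)$ hides $\psi$ within $\R_n(\varphi)$;
\item \emph{finite-state privacy} if some $\T\in\R(\varphi)$ hides $\psi$ within $\R(\varphi)$.
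\end{itemize}
Hiding within a larger set is easier. So keyed privacy implies bounded-state privacy, which implies finite-state privacy.

A \emph{certificate} for $\T$ is an additional labeling $c:S\to 2^\Hid$ \cite{KLS25}. It turns each computation of $\T$ into an \emph{alternative} one, in which the hidden signals are assigned by $c$. We say that $\zug{\varphi,\psi,\Hid}$ is realizable with \emph{list-certified privacy} if some $\T\in\R(\varphi)$ has finitely many certificates such that each computation of $\T$ disagrees on $\psi$ with at least one of its alternatives.

\subsection{Automata, LTL, and games}\label{sec:facts}

A sequence of ranks satisfies the \emph{parity} condition if the largest rank that occurs infinitely often is even. We write DPW for deterministic parity word automaton and NBW for nondeterministic B\"uchi word automaton. DPWs are complete, have positive ranks on their states, and are given by explicit transition tables. We use the following standard facts.
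\begin{enumerate}
\item An NBW with $k$ states has an equivalent DPW with $2^{O(k\log k)}$ states and $O(k)$ ranks. An LTL formula has an equivalent DPW of doubly exponential size \cite{VW94,Saf88,Pit06}.
\item A game on a finite graph with an $\omega$-regular objective is determined, and a finite-memory winning strategy can be computed \cite{BL69}.
\item In such a game, if the objective of the winner is a disjunction of parity conditions, and hence a Rabin condition, then he has a memoryless winning strategy \cite{Zie98}.
\item A Boolean condition on which of $k$ flags are raised infinitely often can be turned into a parity condition with $O(k)$ ranks, using $2^{O(k\log k)}$ memory states \cite{GH82}. A parity game of size $s$ with $k$ ranks can be solved in time $s^{O(k)}$ \cite{Zie98}.
\end{enumerate}

\begin{exa}
The notions above are distinct already for hidden outputs. Below, $i$ and $c$ are visible inputs, $b$ and $o$ are hidden outputs, and $\varphi=\True$ unless stated otherwise.

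For $\psi=GFo$, two keys suffice: one always sets $o$ and one never does.

Let $a$ be a visible output, $\varphi=(Xa)\leftrightarrow(b\wedge\neg(o\leftrightarrow Xi))$, and $\psi=b$. Thus a system that sets $b$ must guess the next input, and raise an alarm if it errs. The transducer that keeps all outputs off hides $\psi$ within a set of two others, which set $b$ and make opposite guesses. So we have bounded-state privacy. We do not have keyed privacy, as some key must set $b$, and its alarm then reveals $\psi$.

Let $\psi=b\wedge(GFc\vee G(c\rightarrow(o\leftrightarrow Xi)))$. On every input some transducer satisfies $\psi$, as finitely many correct guesses can be hard-wired. So we have finite-state privacy. We do not have bounded-state privacy. Given $m$ transducers, the environment sets $c$ in the first $m$ steps only, and contradicts the $k$-th guess of the $k$-th transducer.

The same diagonalization, continued forever, shows that $\psi=G(o\leftrightarrow Xi)$ does not admit finite-state privacy, although it is hidden from the basic observer of \cite{KLS25}. \hfill\qed
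\end{exa}

\section{Solving Population Games}\label{sec:pop}

In this section we solve the game to which all our decidable problems reduce. A \emph{population game} $\G$ is played on a finite \emph{arena}. This is a directed multigraph with edge set $E$, with an initial vertex and no dead ends, in which each vertex belongs to the system or to the environment. Each edge $e$ has a rank $\beta(e)\in\{0,\ldots,d\}$. In addition, there is a finite set $Q$ of token states, an initial state $q_0$, and a set $\Delta_e$ of transitions for each edge $e$. A \emph{transition} $\delta$ is a tuple that consists of a source and a target in $Q$ and three ranks $\alpha_0(\delta),\alpha_1(\delta),\alpha_2(\delta)\in\{0,\ldots,d\}$. Every state is the source of some transition in each $\Delta_e$.

All tokens start in $q_0$. In each round, the owner of the current vertex chooses an outgoing edge $e$, and then the system moves each token along a transition in $\Delta_e$. The system wins a play if
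\begin{itemize}
\item[(W1)] the sequence of edges satisfies the parity condition $\beta$,
\item[(W2)] every token satisfies the parity condition $\alpha_0$, and
\item[(W3)] for each $j\in\{1,2\}$, some token satisfies the parity condition $\alpha_j$.
\end{itemize}
The game is \emph{finitely winnable} if the system wins it with $m$ tokens, for some $m\geq 1$. Throughout the section, $j$ ranges over $\{1,2\}$ and $n=|Q|+d+1$. The words polynomial and exponential mean $n^{O(1)}$ and $2^{n^{O(1)}}$.

\subsection{Ordering the tokens}

In order to violate (W3), the environment must attend to all tokens, which requires memory. We first replace (W3) by a condition for which it needs none. In an \emph{ordered game}, transitions do not carry the ranks $\alpha_1$ and $\alpha_2$. Instead, for each $j$, a transition is \emph{$j$-good}, \emph{$j$-bad}, or neither. In the first two cases it is \emph{$j$-marked}. The tokens are numbered, and (W3) is replaced by
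\begin{itemize}
\item[(W3$'$)] for each $j$, some token takes infinitely many $j$-marked transitions, and the least such token takes only finitely many $j$-bad ones.
\end{itemize}

We define an ordered game $\G^<$ on the arena of $\G$. Besides its state in $Q$, a token keeps for each $j$ a \emph{$j$-mode}, which is an even rank or \emph{idle}, and is initially idle. When it takes a transition $\delta$ of $\G$, it may change its modes at will. The resulting transition is $j$-bad if the $j$-mode changes, or if it stays at a rank smaller than $\alpha_j(\delta)$. It is $j$-good if the $j$-mode stays at $\alpha_j(\delta)$. The number of states and transitions of $\G^<$ is polynomial.

\begin{lem}\label{lem:order}
The game $\G$ is finitely winnable iff $\G^<$ is.
\end{lem}

\begin{proof}
A token with infinitely many $j$-marked transitions and finitely many $j$-bad ones satisfies $\alpha_j$. So a winning strategy in $\G^<$ wins also in $\G$.

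Conversely, suppose that the system wins $\G$ with $m$ tokens. For each $j$ we use an appearance record, as in \cite{GH82}. Keep a queue of all pairs $(i,p)$ of a token $i$ and an even rank $p$. In each round, move to the back the pairs $(i,p)$ for which token $i$ takes a transition of $\alpha_j$-rank greater than $p$. For each position $k$ of the queue and each pair $(i,p)$, create a copy of token $i$. Its $j$-mode after a round is $p$ if $(i,p)$ is then in position $k$, and is idle otherwise. Its other mode is always idle. Number the copies created for $j$ by nondecreasing $k$. The copies, for both values of $j$, are the tokens in $\G^<$.

Conditions (W1) and (W2) are preserved. Fix $j$, and let $K$ be the number of pairs that are moved to the back finitely often. From some time on, these pairs stay in fixed positions, which are $1,\ldots,K$. Hence each copy with $k\leq K$ takes finitely many $j$-bad transitions. Some token $i$ satisfies $\alpha_j$, say with largest recurring rank $p$. The pair $(i,p)$ is among the $K$ pairs, so some copy with $k\leq K$ takes infinitely many $j$-good transitions. This gives (W3$'$).
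\end{proof}

\subsection{The environment need not count}

For a sequence $x$ over a finite set, let $\first(x)$ be the list of the distinct elements of $x$ in the order of their first occurrence. A \emph{configuration} of $m$ tokens is a function $x$ from $[m]$ to token states. A strategy of the environment is \emph{canonical} if its choice at a vertex $v$ in a configuration $x$ depends only on $v$ and $\first(x)$. There are finitely many canonical strategies, and each can be played against any number of tokens.

A surjection $\rho:[N]\to[m]$ is \emph{rigid} if $\min\rho^{-1}(1)<\cdots<\min\rho^{-1}(m)$. Rigid surjections are closed under composition. To \emph{clone} a play with $m$ tokens along $\rho$ is to replace its tokens by $N$ tokens, where token $i$ moves as token $\rho(i)$ did. Cloning preserves $\first$ of the states and of the transitions in each round, and it preserves the winner of a play in an ordered game.

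We use the theorem of Graham and Rothschild \cite{GR71} in its standard formulation for rigid surjections:
\begin{quote}
For all $k\leq m$ and $c$ there is $N$ such that, for every coloring of the rigid surjections $[N]\to[k]$ by $c$ colors, there is a rigid $\rho:[N]\to[m]$ for which all the maps $\kappa\circ\rho$, with $\kappa:[m]\to[k]$ rigid, have the same color.
\end{quote}
By applying it repeatedly, we can handle finitely many values of $k$, each with its own coloring, by a single $\rho$.

\begin{lem}\label{lem:canon}
If an ordered game is not finitely winnable, then the environment has a canonical strategy that wins against every finite number of tokens.
\end{lem}

\begin{proof}
With $N$ tokens, condition (W3$'$) for $j$ is a parity condition. Indeed, give a round the number $2i-1$ or $2i$ if the least token that takes a $j$-marked transition is $i$ and this transition is $j$-bad or $j$-good, respectively. Give it $2N+1$ if there is no such token. The condition says that the least recurring number is even. Thus the objective of the environment is a disjunction of parity conditions, and for every $N$ it has a memoryless winning strategy $f_N(v,x)$.

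Let $m$ be at least the number of token states. Every configuration $x$ can be written uniquely as $\ell\circ\kappa$, where $\ell=\first(x)$ has some length $k$ and $\kappa$ is a rigid surjection onto $[k]$. For each $k$ up to the number of token states, color a rigid $\kappa:[N]\to[k]$ by the function
\[ (v,\ell)\mapsto f_N(v,\ell\circ\kappa), \]
where $\ell$ ranges over lists of $k$ distinct states. The number of colors is bounded independently of $N$. So for a large $N$, the theorem gives one $\rho:[N]\to[m]$ for all these colorings. The strategy $(v,x)\mapsto f_N(v,x\circ\rho)$ against $m$ tokens is then canonical. It is winning, as cloning a play of it along $\rho$ gives a play of $f_N$.

Since there are finitely many canonical strategies, one of them wins for infinitely many $m$. By cloning, it wins for all $m$.
\end{proof}

\subsection{Flows and traps}

Fix an ordered game. We now describe plays without reference to individual tokens. A \emph{layer} is a nonempty list $L$ of distinct transitions. Let $\src(L)$ and $\tgt(L)$ be the results of applying $\first$ to the sequences of its sources and of its targets. If the tokens move from $x$ to $y$ along $\delta_1,\ldots,\delta_m$, then the layer $L=\first(\delta_1,\ldots,\delta_m)$ has $\src(L)=\first(x)$ and $\tgt(L)=\first(y)$.

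A \emph{flow} is a sequence $L_0,L_1,\ldots$ of layers in which $\src(L_0)$ consists of the initial state and $\tgt(L_t)=\src(L_{t+1})$ for all $t$. We view it as a graph: a transition from $q$ to $q'$ in $L_t$ is an \emph{arc} from the \emph{node} $(t,q)$ to the node $(t+1,q')$. Paths in this graph are infinite, and $\pi(t)$ is the transition of the path $\pi$ at time $t$. A \emph{cover} is a finite sequence $\pi_1,\ldots,\pi_m$ of paths from the initial node with $\first(\pi_1(t),\ldots,\pi_m(t))=L_t$ for all $t$. It is \emph{winning} if it satisfies (W2) and (W3$'$). A flow is \emph{fair} if it has infinitely many $j$-good arcs for each $j$.

We need an obstruction to the existence of a winning cover. It plays the role that accumulators play in \cite{BDGGG19}. A set $C$ of arcs is a \emph{cut} if, for all sufficiently large $t$, its arcs in $L_t$ form a possibly empty prefix of $L_t$, whose targets are exactly the sources of the prefix in $L_{t+1}$. The first arc of $L_t$ outside $C$, if there is one, is a \emph{border arc}. A path \emph{escapes} $C$ if
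\begin{itemize}
\item from some time on it uses only arcs of $C$ and border arcs, and it uses infinitely many border arcs,
\item it satisfies $\alpha_0$, and
\item for each $j$, it uses finitely many $j$-bad arcs, unless $C$ has infinitely many $j$-good arcs.
\end{itemize}
A \emph{trap} is a cut that misses infinitely many arcs and that no path escapes.

\begin{lem}\label{lem:notrap}
A flow with a winning cover is fair and has no trap.
\end{lem}

\begin{proof}
Fairness follows from (W3$'$). Let $C$ be a cut that misses infinitely many arcs, and let $\pi_i$ be the least path of the cover with infinitely many arcs outside $C$. From some time on, all smaller paths are in $C$, and so every arc of $\pi_i$ outside $C$ is a border arc. By (W2), $\pi_i$ satisfies $\alpha_0$. If it has infinitely many $j$-bad arcs, then by (W3$'$) a smaller path has infinitely many $j$-good arcs, and so does $C$. Thus $\pi_i$ escapes $C$.
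\end{proof}

The converse holds for ultimately periodic flows. Suppose that $L_{t+p}=L_t$ for all $t\geq t_0$. The \emph{folded graph} is the finite graph obtained from the part of the flow from time $t_0$ on by taking time modulo $p$. A \emph{periodic path} starts at time $t_0$, and its transitions repeat with a period that is a multiple of $p$.

\begin{lem}\label{lem:trap}
Consider a fair ultimately periodic flow with no winning cover. There are periodic paths $\pi_1,\ldots,\pi_m$, with $m\geq 0$, whose union $C$ is a trap, such that
\begin{itemize}
\item[(P1)] for $t\geq t_0$, the list $\first(\pi_1(t),\ldots,\pi_m(t))$ is a prefix of $L_t$ that depends only on $t \bmod p$,
\item[(P2)] each $\pi_i$ satisfies $\alpha_0$, and
\item[(P3)] for each $j$, the first path with a $j$-marked arc, if there is one, has no $j$-bad arc.
\end{itemize}
\end{lem}

\begin{proof}
The empty sequence satisfies (P1)--(P3), and by (P1) there are finitely many possible unions. Choose a sequence that satisfies (P1)--(P3) and whose union $C$ is maximal. The set $C$ is a cut.

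Suppose that a path escapes $C$. In the folded graph, some closed walk uses exactly the arcs that this path uses infinitely often. Let its length be $kp$. Unfold the walk from each of its $k$ positions whose time is $t_0$ modulo $p$, and append the resulting $k$ periodic paths to the sequence. At time $t$, they use exactly the arcs of the walk whose time is $t$ modulo $p$. The only arc they can add in a layer is the border arc, so (P1) is preserved. They satisfy $\alpha_0$. If $C$ has no $j$-marked arc then they have no $j$-bad arc, so (P3) is preserved. The union has grown, a contradiction.

It remains to show that $C$ misses infinitely many arcs. Otherwise, it contains all arcs from time $t_0$ on, and by fairness the paths satisfy (W2) and (W3$'$). We show that after cloning, paths that start at a time $t>0$ can be extended backward through $L_{t-1}$. Repeating this gives a winning cover, contrary to the assumption.

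Let $x$ be the configuration of the paths at time $t$, and let $y$ be the sequence of targets of $L_{t-1}$. Thus $\first(x)=\first(y)$. We build a list of pairs $(a,b)$ with $x(a)=y(b)$ whose two projections are rigid surjections. Suppose that the indices used so far are $1,\ldots,a$ and $1,\ldots,b$. They carry the same set of states. If $x(a+1)$ is in this set, pair $a+1$ with a used index of $y$ that carries the same state. Otherwise, if $y(b+1)$ is in this set, proceed symmetrically. In the remaining case, either both sequences are exhausted, or $x(a+1)$ and $y(b+1)$ are both the next state of $\first(x)$, and we add $(a+1,b+1)$. Each pair $(a,b)$ now gives a path that takes the $b$-th transition of $L_{t-1}$ and continues as $\pi_a$. These paths are as required.
\end{proof}

\subsection{Detecting traps}

The existence of a trap is expressible in monadic second-order logic, and this suffices for decidability. It has the form ``there is a cut such that for all paths'', however, for which the standard constructions give a doubly exponential deterministic automaton. We save an exponential by looking only for the traps of Lemma~\ref{lem:trap}.

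At each node other than the initial one, \emph{link} the first incoming arc to the first outgoing arc. A \emph{strand} is a maximal chain of linked arcs, and may be finite or infinite. Since $\tgt(L_t)=\src(L_{t+1})$, two strands keep their order in the layers as long as both continue. The first arcs of the layers form an infinite strand. Let $u_1,\ldots,u_h$ be all the infinite strands, in their order.

Let $C$ be a cut. From some time on, two linked arcs are both in $C$ or both outside it. We say that $C$ \emph{exposes} a finite strand if all its arcs are border arcs, and an infinite strand if almost all of them are. Below, \emph{late} means after a sufficiently large time.

Consider a late node $z$ on an escaping path. If $z$ is not incident to $C$, then the path enters and leaves $z$ on border arcs. These are the first arcs into and out of $z$, and so they are linked. If $z$ is incident to $C$, then the linked arcs at $z$ are in $C$. A border arc into $z$ then ends its strand, and a border arc out of $z$ begins one. Hence:
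\begin{itemize}
\item[($*$)] An escaping path either eventually follows an exposed infinite strand, or is eventually a concatenation of arcs of $C$ and infinitely many exposed finite strands.
\end{itemize}

A trap is \emph{thin} if it exposes finitely many finite strands. Thin traps will be easy to detect. For the other traps, we use the infinite strands as names for the parts of the flow. A \emph{labeling} is a function $\lambda$ from nodes to $[h]$ that obeys the following rule at all late nodes $z$. If the first arc into $z$ lies on $u_a$, then $\lambda(z)=a$. If it lies on a finite strand, then $z$ has the label of the source of this arc.

Fix a labeling. The \emph{zone} of an arc is the number of infinite strands that are at or before it in its layer. Its \emph{color} consists of the labels of its source and target, its zone, its $\alpha_0$-rank, and its marks. The \emph{summary} of a finite strand consists of the labels of its first and last nodes, its largest $\alpha_0$-rank, and the set of $j$ for which it has a $j$-bad arc. There are polynomially many colors and summaries. Let $Y$ be the set of colors that occur infinitely often.

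A \emph{guess} is a triple $(a,\Gamma,X)$, where $a\in[h]$, $\Gamma$ is a set of colors, and $X$ is a set of summaries. It \emph{holds from time $t$} if prefixes of the layers can be chosen from time $t$ on, subject to the condition on cuts, such that they contain the arcs of $u_1,\ldots,u_a$, all their arcs have colors in $\Gamma$, and every exposed finite strand that begins at time $t$ or later has its summary in $X$. A guess that holds from time $t$ also holds from every later time.

View the elements of $\Gamma$ and $X$ as the edges of a multigraph on $[h]$. The guess is \emph{blocking} for $Y$ if
\begin{itemize}
\item[(B1)] $Y\setminus\Gamma$ contains a color whose zone is at most $a$, and
\item[(B2)] the multigraph has no closed walk that uses an element of $X$, has an even largest rank, and uses $j$-bad elements only if $\Gamma$ contains a $j$-good color.
\end{itemize}

\begin{lem}\label{lem:guess}
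Consider a flow and a labeling of it.
\begin{enumerate}
\item If a blocking guess holds from some time, then the flow has a trap.
\item If the flow is as in Lemma~\ref{lem:trap} and the trap $C$ given there is not thin, then a blocking guess holds from some time.
\end{enumerate}
\end{lem}

\begin{proof}
For the first claim, let $C$ be the cut that witnesses the guess. By (B1), it misses infinitely many arcs of zone at most $a$. These precede every $u_b$ with $b>a$, and the other infinite strands are in $C$. So no infinite strand is exposed. By ($*$), an escaping path would induce an infinite walk in the multigraph that uses elements of $X$ infinitely often. The recurring elements of this walk form a closed walk that violates (B2). Hence $C$ is a trap.

For the second claim, note that $C$ is nonempty, as otherwise all border arcs lie on $u_1$. Let $u_1,\ldots,u_a$, with $a\geq 1$, be the infinite strands that are eventually in $C$. Let $\Gamma$ be the set of colors that recur on $C$, and let $X$ be the set of summaries that recur on exposed finite strands. The guess $(a,\Gamma,X)$ holds from some time.

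Consider the arcs of $C$ in the folded graph. By (P2), each lies on a closed walk inside $C$ with an even largest rank. Hence the connected components of $C$ are strongly connected, and the largest rank in each is even. Also, by (P3), $C$ has a $j$-bad arc only if it has a $j$-good one. For $b\leq a$, let $K_b$ be the component in which $u_b$ eventually lies.

We claim that every late node $z$ of $C$ has $\lambda(z)\leq a$ and lies in $K_{\lambda(z)}$. Walk backward from $z$ along first incoming arcs. This walk stays in $C$, and hence in the component of $z$. Call the least $i$ for which $\pi_i$ uses an arc the \emph{owner} of the arc. By (P1), the first arcs into and out of a node are both owned by the least path through it. So the owner never increases along our walk, and it decreases whenever the walk changes strands. In an ultimately periodic flow the finite strands have bounded length, since a strand that repeats an arc of the folded graph continues forever. Thus the walk meets an infinite strand within a bounded number of steps. The first one it meets is $u_{\lambda(z)}$, which proves the claim.

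The claim applies to both ends of a late exposed finite strand. Indeed, its first arc is a border arc that is not the first arc out of its source, so this source is incident to $C$. The same holds for its last node.

Suppose that a closed walk violates (B2). Replace each of its elements by a late arc of $C$ or a late exposed strand with this color or summary. In the folded graph, each piece ends in the component in which the next piece begins. Join the two by a walk inside this component that traverses all its arcs. We obtain a closed walk of arcs of $C$ and border arcs, with at least one border arc. Its largest rank is a maximum of even numbers, and it has a $j$-bad arc only if $C$ has a $j$-good one. Its unfolding escapes $C$, a contradiction.

For (B1), take a late exposed finite strand $s$. Its arcs have zone $a$, and their colors are in $Y$. Suppose that all these colors are in $\Gamma$. Then each arc of $s$ has the color of a late arc of $C$. It follows that all labels along $s$ name the same component $K$, that no rank on $s$ exceeds the largest rank of $K$, and that $s$ has a $j$-bad arc only if $C$ has one. Closing $s$ by a walk through all arcs of $K$, and unfolding, again gives an escaping path. Hence some color on $s$ is in $Y\setminus\Gamma$.
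\end{proof}

\begin{lem}\label{lem:aut}
One can construct in exponential time a DPW over layers, with polynomially many ranks, that accepts every flow with a winning cover and rejects every ultimately periodic flow with no winning cover.
\end{lem}

\begin{proof}
The DPW rejects a flow iff it is not fair, or it has a thin trap, or a blocking guess holds from some time, for a labeling that the DPW computes. By Lemmas~\ref{lem:notrap}, \ref{lem:trap}, and~\ref{lem:guess}, such a DPW is as required. It is enough to check each of the three conditions by a deterministic automaton of exponential size, with a Boolean acceptance condition on polynomially many flags. For fairness this is immediate.

Thin traps are recognized by an NBW of polynomial size, which we then determinize. The NBW guesses a starting time, and then the prefixes of a cut. The targets of a prefix of $L_t$ form a prefix of $\tgt(L_t)$, so it needs to remember only their number. It also remembers the target of the border arc, whether the strand of this arc continues, and whether this strand has consisted of border arcs so far. It checks that there are infinitely many border arcs and finitely many exposed finite strands. By ($*$), it remains to check one of the following: the border arcs do not eventually form a single strand; they form one that violates $\alpha_0$; or, for some $j$, infinitely many of them are $j$-bad while the cut has finitely many $j$-good arcs.

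We continue to the guesses. The automaton knows neither the infinite strands nor $Y$, and it identifies both in the limit.

First, it keeps the current strands ordered by age, with ties broken by their order in the layer. For each $g$ up to the maximal length of a layer, it raises a flag when there are fewer than $g$ strands or one of the $g$ oldest ends. From some time on, the $h$ oldest strands are the infinite ones. So $h$ is the largest $g$ whose flag is raised finitely often. For each $g$, a separate copy of the construction treats the $g$ oldest strands as the infinite ones, and computes labels, zones, colors, and summaries accordingly. The copy for $g=h$ computes a labeling, and its zones are eventually correct.

Second, each copy has a flag for each color, and keeps the colors ordered by their most recent occurrence. Let $Y_k$ be the current set of the $k$ most recent colors. In the copy for $h$, the flags determine $|Y|$, and eventually $Y_{|Y|}=Y$.

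Third, for each $g$ and $k$, a \emph{tester} goes cyclically over the exponentially many guesses. When it turns to a guess, it starts a subset construction that follows all choices of prefixes that are consistent with the guess from the current time on. A choice is represented by the same polynomial amount of information as in the NBW above, so it has polynomially many possible states. The tester raises a flag and turns to the next guess when the subset becomes empty or the guess is not blocking for $Y_k$.

Consider the tester for $g=h$ and $k=|Y|$. If it stays on one guess forever, then this guess is blocking, and by K\"onig's lemma it holds from some time. If a blocking guess holds from some time, then the tester never leaves it after turning to it late enough. Thus this tester raises its flag finitely often iff a blocking guess holds from some time. There are polynomially many copies, testers, and flags, and each component has exponential size.
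\end{proof}

We can now solve population games.

\begin{thm}[Population games]\label{thm:pop}
Given a population game with edge set $E$, token states $Q$, and ranks at most $d$, deciding whether it is finitely winnable can be done in time $(2|E|)^{n^{O(1)}}$, where $n=|Q|+d+1$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:order}, we may consider $\G^<$. Define an \emph{abstract game} whose positions are pairs of a vertex and a list $\ell$ of distinct token states. After an edge $e$ is chosen, the system chooses a layer $L$ of transitions that are available on $e$, with $\src(L)=\ell$, and the list becomes $\tgt(L)$. The system wins if (W1) holds and the DPW of Lemma~\ref{lem:aut} accepts the flow. By the facts in Section~\ref{sec:facts}, this game can be solved within the stated time.

If the system wins $\G^<$ with finitely many tokens, then it wins the abstract game by simulating the tokens and reporting their layers.

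Conversely, suppose that the system wins the abstract game, but $\G^<$ is not finitely winnable. The canonical strategy of Lemma~\ref{lem:canon} is also a memoryless strategy in the abstract game. Play it against a finite-memory winning strategy of the system. The outcome is ultimately periodic, it satisfies (W1), and its flow is accepted. By Lemma~\ref{lem:aut}, the flow has a winning cover. This cover is a play of $\G^<$ with finitely many tokens that is consistent with the canonical strategy and is won by the system, a contradiction.
\end{proof}

\section{Solving Synthesis with a Secret Key}\label{sec:key}

In this section $\Hid\subseteq O$. Let $\D_\varphi$ and $\D_\psi$ be DPWs for the specification and the secret. In our games, a token keeps a state of each of them. When it \emph{reads} a letter in $2^{I\cup O}$, it updates both states. The ranks $\alpha_0$ and $\alpha_1$ of this transition are those of the new states of $\D_\varphi$ and $\D_\psi$, and $\alpha_2=\alpha_1+1$. If several letters are allowed and induce the same transition, we fix one of them. There is also a sink $\bot$, whose loop has $\alpha_0=2$ and $\alpha_1=\alpha_2=1$. All ranks that are not specified are $0$, and tokens stay in place unless stated otherwise. Thus a token in $\bot$ satisfies (W2) and does not contribute to (W3).

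\begin{lem}\label{lem:keygame}
Given $\D_\varphi$, $\D_\psi$, and $\Hid\subseteq O$, one can construct a population game with exponentially many edges and polynomially many token states and ranks, which the system wins with $m$ tokens iff $\zug{\varphi,\psi,\Hid}$ is realizable with keyed privacy using at most $m$ keys.
\end{lem}

\begin{proof}
A token also stores its last visible output. One step of the interaction takes three rounds.
\begin{enumerate}
\item The environment chooses $i\in 2^I$.
\item The system chooses a nonempty set $P\subseteq 2^{O\setminus\Hid}$. Each token outside $\bot$ chooses $o\in 2^O$ with $o\setminus\Hid\in P$, reads $i\cup o$, and stores $o\setminus\Hid$.
\item The environment chooses $p\in P$. The tokens that store a value other than $p$ move to $\bot$.
\end{enumerate}

Suppose that $\T_1,\ldots,\T_m$ are keys, possibly with repetitions. Let token $k$ follow $\T_k$, and let $P$ be the set of visible outputs of the tokens outside $\bot$. Some token survives each step, and so some token survives forever. The tokens that survive forever are exactly the keys that produce the chosen observation on the chosen input. They all satisfy $\varphi$. Since the inputs are visible and the keys hide $\psi$, one of these tokens satisfies $\psi$ and one does not. So the system wins.

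Conversely, take a finite-memory winning strategy with $m$ tokens. The transducer $\T_k$ simulates it, outputs the letters $o$ of token $k$, and assumes that the environment always chooses $p=o\setminus\Hid$. In the simulated play, token $k$ never reaches $\bot$, so $\T_k$ realizes $\varphi$ by (W2). By (W3), some token $k'$ never reaches $\bot$ in this play and disagrees with token $k$ on $\psi$. In each step it has the same visible output as token $k$. By induction, $\T_{k'}$ simulates the same play on the same input. Hence $\T_k$ hides $\psi$ within $\{\T_1,\ldots,\T_m\}$.
\end{proof}

\subsection{Deciding whether a key exists is hard}

In the lower bound, the environment lists computations of a Turing machine, and each key looks for an error in one place. Addresses are encoded in the usual way \cite{VS85}. A short formula cannot compare two addresses of exponential length, so a key that claims an error is tested on a single address bit, which the environment chooses after the claim is made. As in the elimination arguments of \cite{HK23}, the environment can then remove the false claimants one at a time. We state the bound so that it serves all four problems.

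\begin{lem}\label{lem:hard}
Every language in 3EXPTIME has a polynomial-time reduction to instances $\zug{\True,\psi,\Hid}$, with $\psi$ in LTL and $\Hid\subseteq O$, such that words in the language give instances that are realizable with keyed, bounded-state, finite-state, and list-certified privacy, and the other words give instances that are realizable with none of them. The same holds for EXPTIME and secrets given by DPWs.
\end{lem}

\begin{proof}
By \cite{CKS81}, the language is decided by an alternating machine $M$ that uses $S=2^{2^n}$ tape cells, with $n$ polynomial in the length of the word. We assume that all its computations on the word halt, say within $D$ steps. In each step, the system supplies a bit $y$ and the environment a bit $z$. Only $y$ matters in existential configurations, and only $z$ in universal ones. The next symbol of a tape cell is a function of $y$, $z$, and the \emph{window} of three symbols around the cell.

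\emph{The input.} The environment is expected to produce an infinite sequence of \emph{sessions}. A session is a finite sequence of configurations, followed by a letter $\$$ and a \emph{query} letter. A configuration is a sequence of cells. A cell consists of $2^n$ letters, which carry an $n$-bit \emph{index} that counts from $0$ to $2^n-1$. These letters also carry a window, which is constant in the cell, and spell two $2^n$-bit numbers, the \emph{address} and the \emph{next address}. The query letter carries an index. The bit $z$ is an input, the bit $y$ is the only visible output, and both are read at the last letter of a configuration.

An LTL formula $\mathit{wf}$ of polynomial size over the inputs states this format, together with the following local conditions. In each cell, the next address is the address plus one, modulo $S$. A configuration starts with address $0$ and ends at its first cell with address $S-1$. Neighboring windows overlap correctly, with end markers at both ends. The first configuration of a session spells the initial tape, padded with blanks. No accepting state occurs, and the last configuration of a session is the first one in it that contains a rejecting state.

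Two kinds of \emph{errors} remain possible. An \emph{address error} is a pair of letters with the same index, in consecutive cells of a configuration, at which the next address of the first cell differs from the address of the second. A \emph{step error} is a pair of cells with the same address, in consecutive configurations, such that the symbol of the second does not follow from $y$, $z$, and the window of the first.

\emph{The secret.} The hidden outputs are $b$, $m_1$, $m_2$, and $c$. The system makes a \emph{claim} in a session if it sets $c$ at the letter $\$$. A session with no claim is \emph{valid}. A session with a claim is valid if each of $m_1$ and $m_2$ is set exactly once before $\$$, and the two marked letters either form an address error, or begin two cells that form a step error except that their addresses need to agree only at the queried index. Let
\[ \psi=b\wedge\bigl(\mathit{wf}\rightarrow(\text{all sessions are valid}\wedge GF(\$\wedge c))\bigr). \]
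This formula has polynomial size. At the start of a session, $(\neg m_1)U(m_1\wedge\chi)$ evaluates $\chi$ at the first mark, and likewise for $m_2$. So the two marked letters can be compared signal by signal. If $x_1,\ldots,x_n$ encode the index and $q$ indicates the query, then $\mathit{hit}=\bigwedge_k(x_k\leftrightarrow(\neg q)U(q\wedge x_k))$ says that the current index is the queried one. At the start of a cell whose address is spelled by the signal $a$, the queried bit is $(\neg\mathit{hit})U(\mathit{hit}\wedge a)$.

\emph{If $M$ accepts.} Let $B=(D+1)\cdot S\cdot 2^n$. All keys produce the same $y$, which follows a winning strategy of the existential player as long as the current session is a correct computation. If $\mathit{wf}$ holds, then each session has an error within its first $B$ letters, as otherwise it would reach an accepting configuration. For each pair of positions in $[B]$, take a key that sets $b$, marks these positions in every session, and makes a claim iff they are the two letters of an address error or begin the two cells of a step error. All its sessions are valid. When $\mathit{wf}$ holds, one of these keys makes infinitely many claims. So on every input one of them satisfies $\psi$. Adding a key that does not set $b$, we get keyed privacy, and hence bounded-state and finite-state privacy. Since the keys have the same visible outputs, their product gives list-certified privacy.

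\emph{If $M$ rejects.} Let $\T$ be any transducer, and let $\T_1,\T_2,\ldots$ enumerate all transducers. We build an input that satisfies $\mathit{wf}$. Each session is a correct rejecting computation, in which $z$ follows a winning strategy of the universal player against the bits $y$ of $\T$. At the letter $\$$, call $\T_k$ \emph{active} if it has agreed with $\T$ on $y$ so far and all its previous sessions were valid. Consider the least active transducer that makes a claim, if there is one. The session has no error, so some query makes it invalid for this transducer: if the marked cells meet all conditions of a step error except for the equality of addresses, we query an index at which the addresses differ, and otherwise any query will do. This transducer is never active again.

Suppose that on this input $\T_k$ has the same observation as $\T$ and satisfies $\psi$. Then it is always active and makes infinitely many claims. At each of them, a new transducer with a smaller number becomes inactive, which is impossible. So all transducers with this observation, including $\T$, violate $\psi$. This excludes finite-state privacy, and hence keyed and bounded-state privacy. It also excludes list-certified privacy, since for $\Hid\subseteq O$ each certificate defines a transducer.

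\emph{DPWs.} For EXPTIME, the machine uses $S=n$ tape cells. A cell is now a single letter, and $\mathit{wf}$ requires $n$ cells in each configuration. Addresses and queries are dropped, and a claim is valid iff it marks a step error. A deterministic automaton with polynomially many states checks the format and the validity by counting up to $n$. Its ranks need to distinguish only between ordinary letters, letters $\$$ with a claim up to which all sessions are valid, and other letters $\$$. These get ranks $2$, $4$, and $3$, and if $b$ is set initially then a violation of the format leads to an accepting sink. The alphabet is fixed, and the argument is unchanged.
\end{proof}

\begin{thm}[Synthesis with a secret key]\label{thm:key}
Given a specification $\varphi$, a secret $\psi$, and a set $\Hid\subseteq O$, deciding whether $\zug{\varphi,\psi,\Hid}$ is realizable with keyed privacy is 3EXPTIME-complete for LTL and EXPTIME-complete for DPWs. When the answer is positive, a smallest set of keys can be computed.
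\end{thm}

\begin{proof}
For DPWs, the upper bound follows from Lemma~\ref{lem:keygame} and Theorem~\ref{thm:pop}. For LTL, we first translate the formulas to DPWs of doubly exponential size. The lower bounds are given by Lemma~\ref{lem:hard}. To construct the keys, solve the game of Lemma~\ref{lem:keygame} with $m=1,2,\ldots$ tokens until the system wins.
\end{proof}

\begin{rem}[Hiding costs]
In \cite{KLS25}, the set $\Hid$ is chosen subject to a cost function and a budget. If only outputs can be hidden, then trying all sets that respect the budget does not change the bounds.
\end{rem}

\section{When the Observer Does Not Know the Design}

We turn to the settings in which one transducer is run and the others serve only as explanations. These may stop following the real transducer at any time, but they must still realize $\varphi$. For finite-state privacy there are infinitely many of them, so we start with countable populations.

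\subsection{Countably many tokens}

A population game \emph{allows retirement} if in every round each token may move to the sink $\bot$ of Section~\ref{sec:key}. For such a game $\G$, let $\G^{+}$ be the following game. Its arena also records the set of states that a token of $\G$ can reach along the edges played so far. In each round, a token may either move as in $\G$ or \emph{jump} to any state in the updated set. The $\alpha_0$-rank of a jump is even, its other two ranks are odd, and all three exceed the ranks of $\G$.

\begin{lem}\label{lem:count}
For a game $\G$ that allows retirement, the following are equivalent.
\begin{enumerate}
\item The system wins $\G$ with countably many tokens.
\item The game $\G^{+}$ is finitely winnable.
\item The system wins $\G$ with countably many tokens, in such a way that its choices of edges, and the moves of each single token, are computed from the sequence of edges with finite memory.
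\end{enumerate}
\end{lem}

\begin{proof}
Clearly (3) implies (1). Assume (2), and take a finite-memory winning strategy. For each of its tokens $i$ and each finite sequence $g$ of edges that is consistent with the strategy, define a token of $\G$. While the play follows $g$, this token follows a fixed run without jumps to the state that token $i$ has after $g$. From then on it imitates token $i$. It retires if the play deviates from $g$, or when token $i$ jumps after $g$. Each new token needs finite memory. It either retires or eventually coincides with token $i$, so it satisfies $\alpha_0$. A token of $\G^{+}$ that satisfies $\alpha_j$ jumps finitely often, and so it eventually coincides with a new token. This proves (3).

Assume now (1), and suppose that (2) fails. By Lemmas~\ref{lem:order} and~\ref{lem:canon}, the environment has a canonical strategy $f$ that wins $(\G^{+})^<$ against every finite number of tokens. For each token of the strategy in (1), each $j$, each time $t$, and each even rank $p$, create a copy. Its $j$-mode changes from idle to $p$ at time $t$, and returns to idle for good if it later meets an $\alpha_j$-rank greater than $p$. Its other mode stays idle. Number the copies $1,2,\ldots$. The function $\first$ is defined also on their infinite configurations, so we can let $f$ play against them. The resulting play satisfies (W1) and (W2). Every copy takes finitely many bad transitions. By (W3), there is $M$ such that for each $j$, one of the first $M$ copies takes infinitely many $j$-good transitions.

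Keep the first $M$ copies, and put after them as many additional tokens as $(\G^{+})^<$ has token states. These jump in every round, and choose their states and modes so that $\first$ of the finite configuration equals $\first$ of the infinite one. This is possible because the list of the first $M$ copies is a prefix of the full list, and all copies are in reachable states. The additional tokens satisfy $\alpha_0$. For each $j$, the least token with infinitely many $j$-marked transitions is among the first $M$, so (W3$'$) holds. We have obtained a play with finitely many tokens that is consistent with $f$ and is won by the system, a contradiction.
\end{proof}

\subsection{Solving bounded-state and finite-state privacy}

\begin{thm}[An observer that knows only the specification and finiteness]\label{thm:fs}
Given $\varphi$, $\psi$, and $\Hid\subseteq O$, deciding whether $\zug{\varphi,\psi,\Hid}$ is realizable with bounded-state privacy is 3EXPTIME-complete for LTL and EXPTIME-complete for DPWs. The same holds for finite-state privacy.
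\end{thm}

\begin{proof}
Compute the set $W$ of states of $\D_\varphi$ from which the system can enforce acceptance. If the initial state is not in $W$, the answer is negative. Otherwise, let $\G$ be the following game. Its arena is the usual synthesis game on $\D_\varphi$: the environment chooses $i\in 2^I$, the system chooses $o\in 2^O$, and $\beta$ is the acceptance condition of $\D_\varphi$. When $o$ is chosen, a token may read any letter $i\cup o'$ with $o'\setminus\Hid=o\setminus\Hid$ that keeps its own state of $\D_\varphi$ in $W$. A token may also retire in every round.

Suppose that $\T\in\K\subseteq\R(\varphi)$ and $\T$ hides $\psi$ within $\K$. Let $\T$ choose the edges, and take one token for each $\T'\in\K$. This token follows $\T'$ as long as the visible outputs of $\T'$ and $\T$ agree, and retires at the first disagreement. Its moves are legal, because a transducer that realizes $\varphi$ never leaves $W$. This strategy is winning.

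Conversely, consider a winning strategy in which the edges and each single token need finite memory. The choice of edges defines a transducer $\T\in\R(\varphi)$. Each token defines a transducer that simulates $\T$ and the token, and outputs the letters $o'$. When the token retires, this transducer switches to a memoryless strategy that enforces acceptance from the last state of the token in $W$. It realizes $\varphi$: by this strategy if the token retires, and by (W2) otherwise. By (W3), $\T$ hides $\psi$ within the set of these transducers.

It follows that we have bounded-state privacy iff $\G$ is finitely winnable, since each $\R_n(\varphi)$ is finite and each finite subset of $\R(\varphi)$ is contained in some $\R_n(\varphi)$. By Lemma~\ref{lem:count}, we have finite-state privacy iff $\G^{+}$ is finitely winnable. Both games have polynomially many token states and ranks, and at most exponentially many edges, in the size of the DPWs. The bounds follow from Theorem~\ref{thm:pop} and Lemma~\ref{lem:hard}.
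\end{proof}

\begin{rem}[Computable systems]
Condition (1) of Lemma~\ref{lem:count} allows arbitrary strategies. So for $\Hid\subseteq O$, realizability with finite-state privacy does not change if transducers are replaced, both as systems and as explanations, by any larger countable class of deterministic strategies. In particular, it is equivalent to realizability against an observer that knows only that the system is a deterministic program that realizes $\varphi$.
\end{rem}

\subsection{Solving list-certified privacy}

\begin{thm}[Synthesis with a list of certificates]\label{thm:list}
Given $\varphi$, $\psi$, and any $\Hid\subseteq I\cup O$, deciding whether $\zug{\varphi,\psi,\Hid}$ is realizable with list-certified privacy is 3EXPTIME-complete for LTL and EXPTIME-complete for DPWs.
\end{thm}

\begin{proof}
Use the arena from the proof of Theorem~\ref{thm:fs}. A token now keeps only a state of $\D_\psi$, all $\alpha_0$-ranks are $0$, and there is no retirement. When $i$ and $o$ have been chosen, each token reads a letter that agrees with $i\cup o$ on $\Vis$. A transducer with a list of certificates gives a winning strategy, with one token for each certificate and one for the real computation. Conversely, a finite-memory winning strategy gives a transducer with one certificate for each token. The bounds follow from Theorem~\ref{thm:pop} and Lemma~\ref{lem:hard}.
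\end{proof}

\section{When an Input Is Hidden}

With a hidden input, one key offers many explanations for an observation, one for each sequence of hidden input values. Their number may grow, and we use it to represent counters that can be reset. The passage from such counters to the halting problem is the budget construction known from reset nets and lossy counter machines \cite{DFS98,May03}.

Keys create a new obstacle. With $N$ keys, an increment creates $N$ explanations, whereas a decrement could be justified by giving up just one. We therefore let the environment restart the simulation from the explanations that a decrement has given up. A system that pays less than $N$ for a decrement then finds itself with a smaller $N$.

\begin{thm}[A hidden input]\label{thm:undec}
Realizability with keyed privacy, with bounded-state privacy, and with finite-state privacy are all undecidable, both for LTL and for DPWs. This holds already when $\Hid$ consists of one input and three outputs, and the secret is a fixed safety property.
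\end{thm}

\begin{proof}
Let $M$ be a deterministic machine with two counters $c_1$ and $c_2$, which are initially zero. We may assume that if $M$ halts, then it does so with both counters zero.

\emph{A machine with resets.} We construct a finite graph $R$ whose edges are labeled by $\mathit{inc}(c)$, $\mathit{dec}(c)$, or $\mathit{reset}(c)$, for $c\in\{c_1,c_2,c_3\}$. Its initial location has a loop and an edge to a location \emph{home}, both labeled $\mathit{inc}(c_3)$. From home, the sequence $\mathit{reset}(c_1),\mathit{reset}(c_2),\mathit{dec}(c_3),\mathit{inc}(c_3)$ leads to the start of a copy of $M$. In this copy, an increment of $c$ is replaced by $\mathit{dec}(c_3),\mathit{inc}(c)$, a decrement by $\mathit{dec}(c),\mathit{inc}(c_3)$, and the zero branch of a test by $\mathit{reset}(c)$. The halting location is identified with home. A path from the initial location is \emph{legal} if the counters, which start at zero, never become negative.

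If $M$ halts, then by first loading $c_3$ with a large enough value we get an ultimately periodic legal path, with bounded counters, that visits home infinitely often. Conversely, consider any legal path that visits home infinitely often. After the first visit, the sum of the counters between simulated instructions never increases, and so it is eventually constant. From then on only zero counters are reset, and each passage from home to home is a halting run of $M$.

\emph{The instance.} There are two inputs: $\mathit{hid}$, which is hidden, and $\mathit{rst}$, which is visible. The visible outputs encode an edge of $R$ or a \emph{pause}. A pause in which $\mathit{rst}$ is on is a \emph{restart}. Three hidden outputs encode a \emph{status}, which is one of $\leader,c_1,c_2,c_3,\spent,\dead$. The secret is $\psi=G\neg\dead$. The specification $\varphi$, which is easily written in LTL, requires the following.
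\begin{itemize}
\item Pauses occur exactly in the steps that follow decrements. From the beginning, and again after each restart, the edges follow a path of $R$ from its initial location. If there are finitely many restarts, then home is visited infinitely often.
\item The status before the first step is taken to be $\leader$. If $\mathit{hid}$ is on, then the new status is $c$ when the old one is $\leader$ and the step is $\mathit{inc}(c)$, and it is $\dead$ in all other cases.
\item If $\mathit{hid}$ is off, then the status is unchanged, with four exceptions. A step $\mathit{reset}(c)$ turns $c$ into $\dead$. A step $\mathit{dec}(c)$ may turn $c$ into $\spent$, at the choice of the system. A pause that is not a restart turns $\spent$ into $\dead$. A restart turns $\spent$ into $\leader$, and every other status into $\dead$.
\end{itemize}
We show that if $M$ halts then we have keyed privacy, and that if we have finite-state privacy then $M$ halts. This proves the theorem for all three notions.

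\emph{If $M$ halts.} Let $\T$ follow the ultimately periodic legal path, starting afresh after each restart, and keep track of the bounded counters. When its status becomes $c$, it stores the new value of the counter $c$ as its \emph{height}. At $\mathit{dec}(c)$, it turns $c$ into $\spent$ iff its height is the value of $c$ before the decrement. Then $\T$ realizes $\varphi$, and its visible outputs depend only on $\mathit{rst}$.

Fix an observation. By induction on $t$, the sequences of $t$ values of $\mathit{hid}$ behave as follows. Exactly one gives the status $\leader$. For each counter $c$ and each $k$ between $1$ and the value of $c$, exactly one gives the status $c$ with height $k$. Right after a decrement, exactly one gives $\spent$. All others give $\dead$. Since $\dead$ is absorbing, K\"onig's lemma gives a computation with this observation that satisfies $\psi$. The computation in which $\mathit{hid}$ is always on violates $\psi$. So $\T$ hides $\psi$ within $\{\T\}$.

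\emph{If we have finite-state privacy.} Let $\T\in\R(\varphi)$ hide $\psi$ within $\R(\varphi)$, and let $\Omega$ be the compact set of its observations. For $\T'\in\R(\varphi)$, let $\Omega_{\T'}$ be the set of observations of those computations of $\T'$ that satisfy $\psi$. These countably many sets are closed, since $\psi$ is a safety property, and they cover $\Omega$. By the Baire category theorem, there are a single $\T'$ and a prefix $u_0$ of a word in $\Omega$ such that all words in $\Omega$ that extend $u_0$ are in $\Omega_{\T'}$.

Call a finite word \emph{relevant} if it extends $u_0$ and is a prefix of a word in $\Omega$. For a relevant $u$ and a status $\sigma$, let $\#\sigma(u)$ be the number of input words of length $|u|$ on which $\T'$ produces the observation $u$ and ends with status $\sigma$. By the choice of $\T'$, this number is positive for some $\sigma\neq\dead$.

If $\mathit{rst}$ stays off, then $\T$ performs infinitely many decrements, and each of them could be followed by a restart. So some relevant words end in a restart. After a restart the only statuses are $\leader$ and $\dead$. Among the relevant words that end in a restart, choose $u$ with the least value $N=\#\leader(u)$. Then $N\geq 1$.

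Take a computation of $\T$ whose observation extends $u$ and in which $\mathit{rst}$ is off after $u$. Its edges after $u$ form a path of $R$ from the initial location that visits home infinitely often. Let $\mathit{val}(c)\in\mathbb{Z}$ be the current value of the counter $c$ along this path. We claim that along the observation,
\[ \#c\;\leq\; N\cdot\mathit{val}(c). \]
Both sides are $0$ at $u$ and after each $\mathit{reset}(c)$. The number $\#\leader$ never increases, so $\mathit{inc}(c)$ raises $\#c$ by at most $N$, and no other step raises it. Consider a prefix $u'$ that ends in $\mathit{dec}(c)$. This step lowers $\#c$ by at least $\#\spent(u')$. The word $u'$ has a relevant extension $u''$ by one restart, and so $\#\spent(u')\geq\#\leader(u'')\geq N$, by the minimality of $N$. This proves the claim. Since $\#c\geq 0$, the path is legal, and hence $M$ halts.
\end{proof}

The positive instances in this proof need only one key. The reduction therefore applies also when the number of keys is bounded in advance, including the case of an observer that knows the transducer.

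\section{Directions for Future Research}

We showed that for hidden outputs one can decide whether a finite key protects a secret throughout an infinite interaction, and that a hidden input makes this impossible. The main remaining question is how long the key has to be. The dual Ramsey theorem enters only the correctness proof of our algorithm, so it does not affect the time needed for the decision. It does not, however, give an elementary bound on the number of keys. For reachability, the population size that matters is at most doubly exponential \cite{BDGGG19}, and we do not know whether this extends to the games of Section~\ref{sec:pop}.

A second direction concerns richer policies. Our games require the observer to consider certain behaviors possible. A policy may also require her to learn something, or may require that one behavior is possible whenever another one is. This leads to arbitrary Boolean combinations of conditions on some token and on all tokens. For these, the objective of the environment is no longer a disjunction of parity conditions, and the proof of Lemma~\ref{lem:canon} does not apply.

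\end{document}
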